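# Losing Stability in Linear RNNs Through Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear recurrent neural networks (LRNNs) such as DeltaNet can track state once their eigenvalue range is extended from $[0,1]$ to $[-1,1]$ (Grazzi et al., 2025). The extension keeps the norm of every state-transition matrix at most one, and is therefore regarded as stable. We ask whether the state actually stays bounded, and whether this can be checked. For a DeltaNet head we give a complete answer. Its worst-case state norm is bounded, grows with an exponent between $1/3$ and $1/2$, or grows linearly. The case is determined in polynomial time by two linear systems and the finiteness of a reflection group. If the update may also depend on the previous token, we prove that boundedness is undecidable in dimension five. Moreover, no computable test length certifies that such a layer solves parity, even with a constant margin. Both obstructions require the eigenvalue $-1$: without it, states are bounded and an explicit test length exists.

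## 1 Introduction

LRNNs process long sequences with a fixed-size state and can be trained in parallel. Their expressivity depends on their state-transition matrices. DeltaNet (Schlag et al., 2021; S. Yang et al., 2024) uses generalized Householder (GH) matrices $I-\beta kk^\top$ with $\beta\in[0,1]$. Grazzi et al. (2025) showed that allowing $\beta\in[0,2]$ lets it solve parity and compose swaps, because $\beta=2$ gives a reflection.

The case for the stability of this change is that every matrix still has norm at most one. This excludes exponential growth. However, DeltaNet also writes values into its state, and the norm bound does not stop these writes from accumulating. Over a finite vocabulary the original model is protected by a theorem of Meshulam (1996), which fails for reflections. We therefore ask: *when does a layer with reflections keep its state bounded, and can its behavior at all lengths be determined from its weights?*

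Our *contributions* are:

1. We characterize the DeltaNet heads with bounded state and classify the growth of all others (Theorem 2). Tokens that are harmless separately can pump the state to infinity together, although no periodic input does so.
2. We prove that boundedness is undecidable when the update sees two tokens, or uses five GH factors per token. These layers also admit no computable test length for parity (Theorem 3). Layers without the eigenvalue $-1$ admit one for every regular language (Theorem 1).
3. We prove that even without writes, when the state stays in the unit ball, the worst-case output cannot be approximated (Theorem 4).

## 2 Related Work

**Linear RNNs.** Later work extends the results of Grazzi et al. (2025) to several GH factors per token (Siems et al., 2025), weighted automata (Merrill et al., 2026) and signed diagonal gates (Siems et al., 2026). Siems et al. (2025; 2026) also take stability to mean non-expansive transitions. Hartl et al. (2026) and Zhang et al. (2026) give upper bounds on the state norm of delta-rule variants. We know of no necessary and sufficient condition for boundedness.

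**Projections and Growth Rates.** Iterating relaxed projections onto finitely many affine subspaces gives bounded sequences if the relaxation parameter stays away from 2 (Aharoni et al., 1984; Meshulam, 1996). Bauschke & Tung (2025) extend this to polyhedra, and study parameters approaching 2 for two points on a line. We treat arbitrary finite families of hyperplanes with exact reflections. Protasov & Jungers (2015) and Varney & Morris (2022) construct matrix products of growth $t^{1/3}$. The mechanism, an irrational rotation alternating with a projection, is the planar prototype of our lower bound.

**Undecidability Results.** Boundedness of general matrix products is undecidable (Blondel & Tsitsiklis, 2000), but the unbounded instances there grow exponentially. The value of a probabilistic automaton cannot be approximated (Condon & Lipton, 1989). For orthogonal matrices, non-strict threshold questions are undecidable but strict ones are decidable, so the value *can* be approximated (Blondel et al., 2005). Our reductions borrow the encoding of words by rotations from that work and from Bell & Potapov (2008). They borrow from Ambainis & Watrous (2002) the idea of weighing an exponentially small reward against an exponentially small penalty. A. Yang et al. (2026) rule out computable length-generalization bounds for Transformers. Our result concerns one non-expansive layer of fixed dimension with a linear decoder.

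## 3 Background

### 3.1 Delta-Rule Layers

A *delta step* with unit key $k\in\mathbb R^n$, value $v\in\mathbb R$ and rate $\beta\in(0,2]$ is the map

$$f(h)=h+\beta(v-k^\top h)\,k=(I-\beta kk^\top)h+\beta vk. \tag{1}$$

Its linear part is a GH matrix whose nontrivial eigenvalue is $1-\beta$. For $\beta=1$ the step overwrites the value stored at $k$. For $\beta=2$ it reflects the state across the hyperplane $k^\top h=v$. The columns of a matrix-valued state evolve independently, so we consider one column.

A layer of *order* $m$ and *window* $c$ reads tokens from a finite alphabet $\Sigma$. At each position it applies at most $m$ delta steps, chosen as a function of the last $c$ tokens. DeltaNet has order 1, and DeltaProduct has higher order. A larger window models a short convolution followed by a feed-forward network.

We write $h_w$ for the state reached from $h_0$ on the word $w$, in exact arithmetic, and set

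$$G(t)=\max_{|w|\le t}\|h_w\|.$$

Delta steps are non-expansive, so changing $h_0$ changes $G$ by at most a constant. A layer is *rational* if $h_0$ and all the matrices $I-\beta kk^\top$ and vectors $\beta vk$ are rational. Its *size* is the bit length of the table listing them.

### 3.2 Consistency and Reflection Groups

For order 1 and window 1, each token $a$ has one step $f_a$, with key $k_a$, value $v_a$, rate $\beta_a$ and linear part $A_a$. We discard tokens that do nothing.

A set of tokens is *consistent* if the equations $k_a^\top h=v_a$ for its members have a common solution. Let $R=\{a:\beta_a=2\}$, and let $W$ be the group generated by the reflections $A_a$ with $a\in R$.

Join two tokens if their keys are not orthogonal. Different connected components act on orthogonal subspaces, so the fastest-growing component determines the growth of $G$.

## 4 Theoretical Analysis

### 4.1 Layers Without Reflections

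We begin with the guarantees available when the eigenvalues of the GH factors lie in $(-1,1]$.

**Theorem 1 (Finite tests).** *Consider a layer of any order and window whose rates are all smaller than 2. Then $G$ is bounded. Moreover, for every finite automaton with state set $Q$ and every $\varepsilon\in(0,1)$, there is a length $T$ with the following property. For each word $w$, some word $w'$ with $|w'|\le T$ reaches the same automaton state, has the same last $c$ tokens, and satisfies $\|h_w-h_{w'}\|\le\varepsilon$. For rational layers, $T$ is computable and*
$$T\le |Q|\,2^{\mathrm{poly}(\mathrm{size})}\log^n(2/\varepsilon).$$

Boundedness is Meshulam's theorem. The proof in Appendix B uses a similar induction on dimension to obtain $T$.

Suppose that the decoder is $L$-Lipschitz in the state, and that the layer classifies a regular language with margin greater than $L\varepsilon$ up to length $T$. By Theorem 1, it is then correct at every length.

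### 4.2 Allowing Reflections

**Theorem 2 (Growth trichotomy).** *Consider a layer of order 1 and window 1 with connected alphabet $\Sigma$.*

1. *If $R$ is inconsistent, then $G(t)=\Theta(t)$. This rate is attained by repeating a word of at most $n+1$ tokens.*
2. *If $R$ is consistent, $\Sigma$ is inconsistent and $W$ is infinite, then*
$$G(t)=O(\sqrt t)\qquad\text{and}\qquad\limsup_{t\to\infty}G(t)/t^{1/3}>0,$$
*although every periodic input gives a bounded trajectory. Suppose in addition that a connected subset of $R$ generates an infinite group and that its keys span at least three dimensions. Then $G(t)\ge\sqrt t/(\log t)^C$ for some $C$ and all large $t$.*
3. *In the remaining cases, $G$ is bounded. These are the cases where $\Sigma$ is consistent, or $R$ is consistent and $W$ is finite.*

*For rational layers, the case that applies can be decided in polynomial time.*

The proof is in Appendix C. Its main step is the lower bound in the second case. An infinite reflection group approximates all rotations of some plane. These rotations can hide a large vector from each incoming key while presenting that key with a chosen small value. We show that any inconsistency then yields a cycle of updates that adds a fixed amount to $\|h\|^2$.

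**Discussion.** Grazzi et al. (2025) suspected a trade-off between state-tracking and associative recall. Theorem 2 gives one in terms of stability. A component that can write two different values to the same key is inconsistent. It is therefore bounded exactly when its reflections share a fixed point and generate a finite group.

### 4.3 Short Windows and Products of GH Matrices

No effective criterion exists for slightly richer layers.

**Theorem 3 (Undecidability).** *Consider either the rational layers of order 1 and window 2, or those of order 5 and window 1.*

1. *In dimension 5, no algorithm distinguishes layers with $\|h_w\|\le1$ for all $w$ from layers with unbounded state.*
2. *In dimension 6, fix the decoder $(e_1+e_6)^\top h$ and the task of computing the parity of the number of occurrences of a given token. There is no computable function $T$ of the layer such that correctness with margin $1/2$ up to length $T$ implies correctness at all lengths.*

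The proof in Appendix D reduces from Post's correspondence problem. Trying a candidate solution adds an exponentially small amount to $\|h\|^2$. A wrong candidate also removes an exponentially small fraction of the accumulated squared norm, which keeps the state bounded. A correct candidate removes nothing.

The permutation constructions of Grazzi et al. (2025) use no writes, so their states are bounded. Our last result shows that removing writes does not make the worst case computable. As in their work, $\mathcal M^n_m(\Omega)$ denotes the products of $m$ GH matrices in dimension $n$ whose nontrivial eigenvalues lie in $\Omega$.

**Theorem 4 (Inapproximability).** *Fix $\varepsilon\in(0,1)$. Given twelve rational matrices in $\mathcal M^7_{11}(\{-1,0,1\})$, let $A_w$ range over their products. No algorithm distinguishes the case $\sup_w e_1^\top A_we_7=1$ from the case $\sup_w|e_1^\top A_we_7|\le\varepsilon$.*

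The proof draws the rewards from a finite supply and recycles whatever a candidate does not use.

**Discussion.** Theorem 4 needs both kinds of factors. The supremum is computable without reflections, by Theorem 1, and with reflections alone, by Blondel et al. (2005).

The result also holds in the precision model that Grazzi et al. (2025) use for their lower bounds, where products are evaluated exactly and then rounded. Even with the datatype $\{-1,0,1\}$, it is undecidable whether the first coordinate is ever rounded to 1. Finally, Theorem 4 implies that the supremum of the acceptance probabilities of a measure-many quantum automaton (Kondacs & Watrous, 1997) cannot be approximated (Appendix D.3).

## 5 Examples

We illustrate Theorem 2 with worked examples in place of experiments.

**Swaps with writes.** Take the head that tracks $S_5$ from swaps, with keys $(e_i-e_j)/\sqrt2$, rate 2 and value 0. Add two tokens that overwrite the first coordinate with 0 and with 1. The state is bounded because $W=S_5$ is finite.

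Arbitrarily small perturbations destroy this. Tilting one swap key, so that its angle with another is an irrational multiple of $\pi$, gives growth $\sqrt t$ up to logarithms. Giving one swap a nonzero value makes a triangle of swaps inconsistent, and the growth becomes linear.

**The exponent $1/3$.** In the plane, take reflections with value 0 and keys $e_1$ and $(\cos\theta,\sin\theta)$, where $\theta=\pi/\sqrt2$. Add a token that overwrites the first coordinate with 1. Then $G(t)=O(t^{1/3})$ (Appendix C.3), so both exponents in Theorem 2 are optimal.

**Approximate reflections.** A sigmoid never gives exactly $\beta=2$. Replacing rate 2 by $2-\zeta$ moves each step by at most $\zeta(\|h\|+\max_a|v_a|)$, and these errors at worst add up. For $t\le1/(2\zeta)$, the modified head therefore still reaches norm $(G(t)-\max_a|v_a|)/2$.

## 6 Conclusion

The reflections that enable state-tracking remove two guarantees of delta-rule layers: a bounded state and a computable test length. For a plain DeltaNet head, a simple criterion says when boundedness survives. With one more token of context, no algorithm can tell.

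**Limitations and Future work.** Our results concern worst-case inputs over a finite alphabet. They do not cover rounding after every step, and we do not claim that trained models are unstable on natural data. Our window allows any function of the last two tokens, which is more than a depthwise convolution alone provides. For window 1, we leave open whether boundedness is decidable at orders 2 to 4, and whether order 1 admits a computable test length.

# Supplementary Material

Appendix A collects notation and cited results. Appendices B, C and D contain the proofs for Sections 4.1, 4.2 and 4.3.

## A Additional Background

### A.1 Notation

$P_F$ is the orthogonal projection onto a subspace $F$. We write $f_w(h)=A_wh+b_w$ for the map applied along a word or path $w$, read from left to right.

A delta step adds $\tau k$ to the state, where $\tau=\beta(v-k^\top h)$. Hence

$$\|f(h)\|^2-\|h\|^2=2\tau v-(2/\beta-1)\tau^2. \tag{2}$$

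This change depends on $h$ only through $k^\top h$. It is at most $\beta v^2/(2-\beta)$ if $\beta<2$, and it equals $-\beta(2-\beta)(k^\top h)^2$ if $v=0$.

We also use a dichotomy for a map $h\mapsto Ah+b$ with $\|A\|\le1$. If it has a fixed point, its orbits are bounded. Otherwise $b\notin\operatorname{im}(I-A)$, so some $y$ satisfies $y^\top A=y^\top$ and $y^\top b\ne0$, and every orbit grows linearly.

### A.2 Cited Results

- **(F1)** An infinite irreducible subgroup of $O(V)$ generated by reflections is dense in $O(V)$ (Eaton & Perlman, 1977).
- **(F2)** Let $\dim V\ge3$, and let a finite set closed under inverses generate a dense subgroup of $SO(V)$. Then every element of $SO(V)$ is within $\varepsilon$ of a word of length $O(\log^C(1/\varepsilon))$. This is the Solovay–Kitaev theorem; see Kuperberg (2023) for semisimple groups.
- **(F3)** Finiteness of a finitely generated group of rational matrices is decidable in polynomial time (Babai et al., 1993).
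- **(F4)** Two rotations of $\mathbb R^3$ about perpendicular axes, by a common angle with rational cosine outside $\{0,\pm\frac12,\pm1\}$, freely generate a free group (Świerczkowski, 1994).
- **(F5)** Given five pairs $(u_i,u_i')$ of binary words, it is undecidable whether some nonempty index sequence $J$ has equal concatenations $u_J=u'_J$ (Neary, 2015).

## B Layers Without Reflections – Proofs

Let $\delta\in(0,1]$ be the least value of $\beta(2-\beta)$ over the steps. Let $\sigma\in(0,1]$ be the least nonzero distance from a key to the span of a possibly empty set of keys. Put $K_r=(3/\sigma)^r/\sqrt\delta$, $K=K_n$ and $\rho=1-1/(2K^2)$.

**Lemma 1.** *Let $A$ be a product of GH matrices of the layer whose keys span a space $F$ of dimension $r$. Then $\|P_Fx\|^2\le K_r^2(\|x\|^2-\|Ax\|^2)$ for all $x$. In particular, $A$ has norm at most $\rho$ on $F$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Put $D=\|x\|^2-\|Ax\|^2$. Let $k$ be the first key at which the span becomes $F$. Let $F'$ be the span of the earlier keys, and $x'$ the image of $x$ just before this step.

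Equation (2) gives $|k^\top x'|\le\sqrt{D/\delta}$. The induction hypothesis gives $\|P_{F'}x'\|\le\|P_{F'}x\|\le K_{r-1}\sqrt D$. Write $k=P_{F'}k+se$, where $e\perp F'$ is a unit vector and $s\ge\sigma$. The earlier steps preserve the coordinate along $e$, so
$$|e^\top x|=|e^\top x'|\le\big(|k^\top x'|+\|P_{F'}x'\|\big)/\sigma\le2K_{r-1}\sqrt D/\sigma .$$
Therefore $\|P_Fx\|\le(1+2/\sigma)K_{r-1}\sqrt D\le K_r\sqrt D$. ∎

### B.1 Proof of Theorem 1

View words as paths in the graph whose $N_0$ vertices record the automaton state and the last $c$ tokens. For a path $\pi$, let $F(\pi)$ be the span of the keys it uses. This space is invariant under $A_\pi$ and contains $f_\pi(h)-h$ for every $h$.

If $F(\pi)\ne0$, cut $\pi$ from left to right into shortest *blocks* with span $F(\pi)$, followed by a remainder with smaller span. Each block is a path with smaller span followed by one edge. By Lemma 1, each block contracts $F(\pi)$ by the factor $\rho$.

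**Boundedness.** Let $b$ bound $\|b_\pi\|$ over single edges, and let $M_r$ be its supremum over paths with $\dim F(\pi)\le r$. Then $M_0=0$, and summing over blocks gives
$$M_r\le M_{r-1}+(M_{r-1}+b)/(1-\rho).$$
Hence every reachable state has norm at most $M=\|h_0\|+(3K^2)^nb$.

**Shortening.** Fix $N\ge1$. Set $T_0=N_0$, $\varepsilon_0=0$, and
$$T_r=N_0+(N+1)(T_{r-1}+1),\qquad \varepsilon_r=2M\rho^N+(N+1)\varepsilon_{r-1}.$$
Suppose that the state $h$ is reachable at the first vertex of $\pi$, and that $\dim F(\pi)\le r$. We claim that some path $\pi'$ with the same endpoints has length at most $T_r$ and satisfies $\|f_\pi(h)-f_{\pi'}(h)\|\le\varepsilon_r$.

For $r=0$, erase the loops of $\pi$. For the induction step we may assume $\dim F(\pi)=r$. If there are more than $N$ blocks, erase the loops of the part preceding the last $N$ blocks. The states after the old and the new part are both reachable, and they differ by a vector in $F(\pi)$. The final state therefore moves by at most $2M\rho^N$.

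Now apply the induction hypothesis, from left to right, to the at most $N+1$ remaining pieces with smaller span. By non-expansiveness, each replacement moves the final state by at most $\varepsilon_{r-1}$. This proves the claim.

We have $T_n\le(N_0+1)(N+2)^n$ and $\varepsilon_n\le2M\rho^N(N+2)^n$. Choose $N$ so that the last expression is at most $\varepsilon$.

In a rational layer, each key is proportional to a rational vector of polynomial bit length, and $\sigma^2$ is a ratio of products of Gram determinants of such vectors. Thus $K,M\le2^{\mathrm{poly}(\mathrm{size})}$, and $N=2^{\mathrm{poly}(\mathrm{size})}\log(2/\varepsilon)$ suffices. ∎

## C Growth Trichotomy – Proofs

We restrict to the span of the keys and call it $\mathbb R^n$. When $R$ is consistent, we move the origin to a solution of its equations, so that $f_a=A_a$ for $a\in R$.

### C.1 Pumping the State

**Lemma 2.** *Let the keys of a connected set of tokens span $V$. The only subspaces of $V$ invariant under all their matrices are $0$ and $V$.*

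*Proof.* Let $X\subseteq V$ be invariant and nonzero. Some $x\in X$ and some token $a$ have $k_a^\top x\ne0$. Then $k_a$ is proportional to $x-A_ax$, so it lies in $X$. The key of each neighbor of $a$ is now not orthogonal to $X$, so it lies in $X$ too. Connectedness gives $X=V$. ∎

In the next two lemmas, $\Sigma$ is connected and inconsistent, $R$ is consistent, and $U$ is a two-dimensional subspace.

**Lemma 3.** *There is a word $w$ with $\|A_w\|<1$ such that the fixed point $p$ of $f_w$ satisfies $P_Up\ne0$.*

*Proof.* Choose $w$ to minimize the dimension of
$$E_w=\{x:\|A_wx\|=\|x\|\}=\ker(I-A_w^\top A_w).$$
For every word $w'$ we have $E_{ww'}\subseteq E_w$, and hence equality.

Suppose that $0\neq x\in E_w$. Then all the vectors $A_{w'}A_wx$ have the same norm. There is a token outside $R$, and by (2) all these vectors are orthogonal to its key. They span a nonzero proper invariant subspace, contradicting Lemma 2. Thus $E_w=0$ and $\|A_w\|<1$.

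Let $Y$ be the affine hull of the fixed points of all $f_w$ with $\|A_w\|<1$. If $p$ is the fixed point of such an $f_w$, then the fixed point $p_j$ of $f_a\circ f_w^j$ satisfies
$$\|p_j-f_a(p)\|\le\|A_w\|^j\big(\|p_j-f_a(p)\|+\|f_a(p)-p\|\big).$$
So $p_j\to f_a(p)$, and therefore $f_a(Y)\subseteq Y$ for every $a$.

The direction space of $Y$ is thus invariant. It is nonzero, because the maps $f_a$ have no common fixed point. Lemma 2 gives $Y=\mathbb R^n$, so the fixed points do not all lie in $U^\perp$. ∎

By a rotation of $U$ we mean one that fixes $U^\perp$ pointwise.

**Lemma 4.** *Suppose that, for each $\varepsilon>0$, every rotation of $U$ is within $\varepsilon$ of a product of at most $\ell(\varepsilon)$ matrices $A_a$ with $a\in R$, where $\ell(\varepsilon)\ge1$. Then there are $C,\eta>0$ such that $G\big(Cr^2\ell(\eta/r)\big)\ge r-C$ for all large $r$.*

*Proof.* **A cycle with positive gain.** Take $w$ and $p$ from Lemma 3. For $u\in U$, the point $p_u=p+(I-A_w)^{-1}u$ satisfies $f_w(p_u)+u=p_u$. Hence
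$$\|f_w(p_u)\|^2-\|p_u\|^2=-2p^\top u+O(\|u\|^2).$$
Fix $u$ to be a small negative multiple of $P_Up$, so that this quantity equals some $2\gamma>0$.

**An auxiliary trajectory.** Start from $\tilde h=p_u$. In each *round*, set $\tilde h\leftarrow f_a(\tilde h+e)$ for the successive tokens $a$ of $w$, and then set $\tilde h\leftarrow\tilde h+u$. The errors $e$ are arbitrary vectors of norm at most $\eta$.

Since $\|A_w\|<1$, this trajectory always stays within $O(\eta)$ of the error-free periodic one. We can therefore fix $\eta$ and $M$ such that, for all choices of errors:

- all the vectors $\tilde h$ and $\tilde h+e$ have norm at most $M$;
- in every round, the terms $\|f_a(\tilde h+e)\|^2-\|\tilde h+e\|^2$ sum to at least $\gamma$.

**The true trajectory.** We maintain a true state $h$ with $h-\tilde h\in U$. Suppose that $\|h\|\ge2M$ and that the next token of $w$ is $a$. Then
$$\|P_Uh\|^2=\|h\|^2-\|P_{U^\perp}\tilde h\|^2\ge\|P_U\tilde h\|^2.$$
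By the intermediate value theorem, some rotation $Z$ of $U$ gives $k_a^\top Zh=k_a^\top\tilde h$.

Feed the layer a word over $R$ whose matrix $g$ satisfies $\|g-Z\|\le\eta/\|h\|$, followed by $a$. Use $e=gh-Zh$ as the error of the auxiliary trajectory. Then
$$gh-(\tilde h+e)=Zh-\tilde h\in U\cap k_a^\perp .$$
So $f_a$ adds the same vector to $gh$ and to $\tilde h+e$, which preserves the invariant. By (2), it also changes their squared norms by the same amount. Adding $u$ to $\tilde h$ at the end of a round preserves the invariant and needs no input.

Since $\|gh\|=\|h\|$, each round increases $\|h\|^2$ by at least $\gamma$. During a round, $\|h\|^2$ falls by at most $|w|M^2$. Start from $h\in p_u+U$ with $\|h\|^2\ge(4+|w|)M^2$, so that $\|h\|\ge2M$ always holds.

The norm then exceeds $r$ within $r^2/\gamma+1$ rounds. Until it does, each $g$ needs at most $\ell(\eta/r)$ tokens. Changing the initial state to $h_0$ costs only an additive constant. ∎

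### C.2 Proof of Theorem 2

**First item.** Each step increases the norm by at most $2|v_a|$, so $G(t)=O(t)$.

Let $S\subseteq R$ be a minimal inconsistent set. The vectors $(k_a,v_a)$ for $a\in S$ are linearly independent, since otherwise one equation would follow from the others and could be removed. In particular, $|S|\le n+1$.

Let $w$ list $S$ once, and suppose that $f_w$ has a fixed point. Let $\tau_ak_a$ be the displacements along its trajectory. Then $\sum_a\tau_ak_a=0$, and summing (2) gives $\sum_a\tau_av_a=0$. Independence forces every $\tau_a$ to vanish. The fixed point then solves all the equations of $S$, a contradiction. By Appendix A.1, repeating $w$ gives linear growth.

**Second item.** Tokens in $R$ preserve the norm. By (2), every other token increases its square by at most a constant. Thus $G(t)=O(\sqrt t)$, and Appendix A.1 shows that periodic inputs give bounded trajectories.

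The group $W$ is the direct product of the groups generated by the connected components of $R$. Choose a component with an infinite group, and let $V$ be the span of its keys. Then $\dim V\ge2$. Under the additional hypothesis we can choose the component so that $\dim V\ge3$.

Suppose that $\dim V\ge3$. By Lemma 2 and (F1), the group is dense in $O(V)$. Products of pairs of its generators therefore generate a dense subgroup of $SO(V)$. By (F2), Lemma 4 applies to any plane $U\subset V$ with $\ell(\varepsilon)=O(\log^C(1/\varepsilon))$. As $G$ is nondecreasing, $G(t)\ge\sqrt t/(\log t)^{C'}$ for all large $t$.

Suppose instead that $\dim V=2$, and take $U=V$. The rotations in the group form an infinite, finitely generated abelian group. One of them therefore has angle $2\pi\alpha$ with $\alpha$ irrational. There are infinitely many reduced fractions $j/q$ with $|\alpha-j/q|<1/q^2$. For each of them, every point of $\mathbb R/\mathbb Z$ is within $2/q$ of one of $0,\alpha,\dots,(q-1)\alpha$. So we may take $\ell(4\pi/q)=O(q)$. Lemma 4 with $r=\eta q/(4\pi)$ gives norm $\Omega(q)$ after $O(q^3)$ tokens.

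**Third item.** If $\Sigma$ is consistent, the distance to a common solution never increases.

Otherwise, $R$ is consistent and $W$ is finite. By moving all reflections to the end, write $f_w$ as a composition of maps $g^{-1}\circ f_a\circ g$ with $g\in W$ and $a\notin R$, followed by one element of $W$. These maps are delta steps with keys $g^{-1}k_a$ and rates smaller than 2. There are finitely many of them, so Theorem 1 bounds the state.

**Complexity.** Connectedness and consistency are checked by rational linear algebra, and finiteness of $W$ by (F3). ∎

### C.3 The Exponent 1/3

Consider the planar example of Section 5. Since $\sqrt2$ is badly approximable, there is $c_0>0$ with $|\sin2j\theta|\ge c_0/|j|$ for all integers $j\ne0$.

After an overwrite, the state has first coordinate 1 and norm $r\ge1$. The $\ell$ reflections before the next overwrite rotate it by $2j\theta$ with $|j|\le\ell$, and then possibly negate its first coordinate. The overwrite increases $r^2$ by at most 1, and increases it only if the first coordinate has absolute value below 1.

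In that case $j\ne0$. The determinant of the states before and after the rotation gives $r^2|\sin2j\theta|\le2r$, so $\ell\ge c_0r/2$. The increase of $r^3$ is at most $(r^2+1)^{3/2}-r^3\le3r=O(\ell)$. Summing over the overwrites gives $G(t)^3=O(t)$. ∎

## D Undecidability – Proofs

### D.1 Encoding Words by Quaternions

Identify $\mathbb R^4$ with the quaternions, with the real part as first coordinate. Put $q_0=(3+4\mathbf i)/5$ and $q_1=(3+4\mathbf j)/5$. For a binary word $u=b_1\dots b_\ell$, put $q(u)=q_{b_\ell}\cdots q_{b_1}$. Given an instance of (F5) and an index sequence $J$, define
$$g_J=q(u_J)\,q(u'_J)^{-1},\qquad \mu_J=5^{-|u_J|-|u'_J|}.$$

**Lemma 5.** *If $u_J=u'_J$, then $g_J=1$. Otherwise $(\operatorname{Re}g_J)^2+\mu_J^2\le1$.*

*Proof.* The first statement is immediate. Conjugation by $q_0$ and $q_1$ gives rotations about perpendicular axes with cosine $-7/25$. If $u_J\ne u'_J$, then (F4) gives $g_J\ne\pm1$. So the unit quaternion $g_J$ has a nonzero imaginary coordinate. All its coordinates are integer multiples of $\mu_J$. ∎

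### D.2 Proof of Theorem 3

Let $\varepsilon=1/2$ and $\phi=\arccos(3/5)$, which is an irrational multiple of $\pi$. The state is $(x,z)\in\mathbb R^4\times\mathbb R$, initially zero. We use three kinds of operations, with assignments performed in the order shown:

- **Load $L_i$:** $z\leftarrow\varepsilon\mu_i$, then $x\leftarrow(\operatorname{Re}x)\,g_i$.
- **Tile $T_i$:** $x\leftarrow q(u_i)\,x\,q(u_i')^{-1}$, then $z\leftarrow\mu_iz$.
- **Collect $C$:** $x\leftarrow\operatorname{Re}x$, then rotate the $(\operatorname{Re}x,z)$-plane by $\phi$.

Each operation consists of at most five rational delta steps. A load is one write, three coordinate projections, and a reflection taking $1$ to $g_i$ if $g_i\neq1$. A tile is at most four reflections, by the Cartan–Dieudonné theorem over $\mathbb Q$, and one scaling of $z$. A collect is three coordinate projections and two reflections. Only the first step of a load has a nonzero value.

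**Instances with a solution.** Let $J=i_1\dots i_\ell$ be a solution. If $x=\xi$ is real, then $L_{i_1}T_{i_2}\dots T_{i_\ell}$ leads to $(\xi,\varepsilon\mu_J)$. The positive multiples of $\phi$ are dense modulo $2\pi$. So a suitable number of collects leads to a real $x>0$ with $x^2\ge\xi^2+\varepsilon^2\mu_J^2/2$. Repeating this drives $\operatorname{Re}x$ to $+\infty$.

**Instances without a solution.** Call a state

- *safe* if $|x|^2+z^2\le\varepsilon^2$;
- *loaded* if, for some nonempty $J$ and some real $\xi$ with $|\xi|\le\varepsilon$, we have $x=\xi g_J$ and $|z|\le\varepsilon\mu_J$.

A load takes both kinds of states to loaded ones, and a tile preserves each kind. By Lemma 5, the assignment $x\leftarrow\operatorname{Re}x$ takes both kinds to safe ones, and hence so does a collect. Thus $|x|,|z|\le\varepsilon$ after every sequence of operations.

Using one token per operation proves the first item for order 5 and window 1.

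**Window 2.** Now use one token for each step of each operation. A pair of consecutive tokens is *legal* if the second is the next step of the same operation, or if the first ends an operation and the second starts one. The beginning of the input counts as the end of an operation.

On a legal pair, the layer performs the step of the second token. On any other pair, it performs $z\leftarrow0$. Every sequence of operations is still available, so a solution still gives an unbounded state.

Suppose that there is no solution. During an operation started from a safe or loaded state, $|x|,|z|\le\varepsilon$ holds after every step. Indeed, only the two reflections of $C$ can increase $|x|$, and they act on a safe state. An illegal pair therefore produces a safe state.

The second token of that pair is not executed, so the remaining steps of its operation exclude the first step. These steps are linear and non-expansive. They, and any further illegal pairs, keep the state safe until an operation is started legally. By induction, $|x|,|z|\le\varepsilon$ on all inputs.

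**Parity.** In either construction, add a sixth coordinate with initial value 1, and a token $\#$ that always just negates this coordinate. For window 2, declare $\#$ followed by any other token illegal. The bounds above are unaffected, and the decoder outputs
$$\operatorname{Re}x+(-1)^{\text{number of }\#}.$$

Without a solution, its sign gives the parity with margin at least $1/2$ on every input. With a solution, drive $\operatorname{Re}x$ above 1 and append $\#$. The sign is then wrong.

If a computable test length existed, the layer would pass the finite test exactly when the instance has no solution. This contradicts (F5). ∎

### D.3 Proof of Theorem 4

Decrease $\varepsilon$ so that both $\varepsilon$ and $\varepsilon'=\sqrt{1-\varepsilon^2}$ are rational. Choose rational points $(\lambda_i,\nu_i)$ on the unit circle with $0<\lambda_i\le\mu_i$. The state is $(x,z,y,s)\in\mathbb R^4\times\mathbb R^3$, initially $e_7=(0,0,0,1)$. The twelve operations are:

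- **$T_i'$:** update $x$ as in $T_i$, set $y\leftarrow0$, and reflect the $(z,y)$-plane so that $(z,0)\mapsto(\lambda_iz,\nu_iz)$.
- **$L_i'$:** set $x\leftarrow\operatorname{Re}x$ and $z\leftarrow0$, reflect the $(z,s)$-plane so that $(0,s)\mapsto(\varepsilon s,\varepsilon's)$, and apply $T_i'$.
- **$C$:** as before.
- **$S$:** rotate the $(y,s)$-plane by $\phi$.

Each is a product of at most eleven rational reflections and coordinate projections. In particular, $|s|\le1$ always holds.

**Instances without a solution.** Define safe and loaded states through $(x,z)$ as before. Since $\lambda_i\le\mu_i$ and $|s|\le1$, the operation $T_i'$ preserves each kind, and $L_i'$ takes both kinds to loaded states. The operation $C$ takes both kinds to safe states, and $S$ does not change $(x,z)$. Hence $|\operatorname{Re}x|\le\varepsilon$ on all inputs.

**Instances with a solution.** Let $X$ be the closure of the set of reachable states. It is invariant under the operations. Taking limits of powers of $S$ shows that it is invariant under every rotation of the $(y,s)$-plane. Likewise, by powers of $C$, any rotation of the $(\operatorname{Re}x,z)$-plane keeps a state of $X$ with real $x$ inside $X$.

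Take $(\xi,0,0,s)\in X$ with $\xi,s\ge0$ and $\xi^2+s^2=1$. For a solution $i_1\dots i_\ell$, apply $L'_{i_1},T'_{i_2},\dots,T'_{i_\ell}$. After each of these operations, rotate $(y,s)$ to $(0,\sqrt{y^2+s^2})$. Every projection then acts on a zero coordinate, so the norm stays 1. We reach
$$\big(\xi,\ \kappa s,\ 0,\ s\sqrt{1-\kappa^2}\big),\qquad\kappa=\varepsilon\lambda_{i_1}\cdots\lambda_{i_\ell}>0 .$$
Rotating $z$ into $\operatorname{Re}x$ gives a state of the original form, with $s$ multiplied by $\sqrt{1-\kappa^2}$. Iterating from $e_7$ shows that $e_1\in X$. Hence $\sup_we_1^\top A_we_7=1$, and (F5) proves the theorem. ∎

**Quantum automata.** A measure-many automaton applies a unitary matrix for each token. It then measures whether the state is accepting, rejecting or non-halting, and continues only in the last case.

Add five rejecting coordinates and one accepting coordinate to the construction. Each operation contains at most five projections. Replace each of them by a swap of the erased coordinate with a different rejecting coordinate. On the end marker, swap $\operatorname{Re}x$ with the accepting coordinate.

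The resulting automaton has 13 states and rational orthogonal transitions, and it accepts $w$ with probability $(e_1^\top A_we_7)^2$. It is therefore undecidable whether the supremum of its acceptance probabilities equals 1 or is at most $\varepsilon^2$.
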